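\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\bc}{{\mathbf{c}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\bk}{{\mathbf{k}}}
\newcommand{\bw}{{\mathbf{w}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bK}{{\mathbf{K}}}
\newcommand{\bV}{{\mathbf{V}}}
\newcommand{\calC}{{\mathcal{C}}}
\newcommand{\calH}{{\mathcal{H}}}
\newcommand{\calN}{{\mathcal{N}}}
\newcommand{\calO}{{\mathcal{O}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbE}{{\mathbb{E}}}
\newcommand{\bbP}{{\mathbb{P}}}
\newcommand{\kmax}{k_{\mathrm{max}}}

\title{An Elementary Regret Analysis of Combinatorial Bayesian Optimization\\
with Random Mapping Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

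\begin{document}
\maketitle

\begin{abstract}
Combinatorial Bayesian optimization searches a finite set of configurations
for the minimizer of a black-box function that is observed with noise.
Kim, Choi, and Cho embed the $N$ configurations in a convex polytope by a random mapping,
and state a regret bound of order $\sqrt{(\sigma_n^2+\varepsilon^2)NT\log(\delta^{-1}NT)}$
for every bounded kernel and every objective in its reproducing kernel Hilbert space.
Their argument passes through an embedding lemma, an imported confidence bound, and estimates of entropy.
In this paper we give a short, self-contained proof that uses none of these.
One identity bounds both the posterior variance and the prediction error,
one application of Markov's inequality controls the noise at all times,
and the regret is then summed by counting visits.
The leading constant is explicit and depends on neither the kernel, the objective, nor $N$.
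\end{abstract}

\section{Introduction}\label{sec:introduction}

Bayesian optimization chooses where to evaluate a costly function
by consulting a probabilistic model fitted to earlier evaluations.
When the inputs are categorical, the model and the search have to be adapted to a finite space.
\citet{Kim2022} do this by mapping the space at random into $\bbR^d$
and running the Gaussian process upper confidence bound rule (GP-UCB) on the image.
Their main theorem concerns a fixed objective in a reproducing kernel Hilbert space (RKHS).
It asserts that a trade-off parameter of order $\sqrt{\log(\delta^{-1}Nt)}$
gives cumulative regret $\calO(\sqrt{(\sigma_n^2+\varepsilon^2)NT\log(\delta^{-1}NT)})$,
where $\sigma_n^2$ is the noise variance and $\varepsilon$ is the distortion of the mapping.

The published argument combines the Johnson--Lindenstrauss lemma, a cited confidence bound,
a Taylor approximation for input noise, the information gain identity,
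an entropy estimate, and Hadamard's inequality.
Two of these steps cannot be reused as they stand.
The confidence bound cited for their Lemma~2 is a result about an objective drawn from the prior,
whereas the theorem is about a fixed objective.
Their Lemma~3 is used to bound the information gain independently of $T$,
whereas $T$ queries of a single point $\bc$ already gain $\frac12\log(1+Tk(\bc,\bc)/\sigma_n^2)$.

In this paper we prove the theorem by grouping the observations by location instead of by time.
Gaussian process regression gives equal weights to observations made at the same point.
The data therefore enter only through $N$ visit counts and $N$ independent random walks,
and both are easy to control.

\paragraph{Contributions.}
We give a complete proof, under the RKHS hypothesis, from two short lemmas.
Its only outside tools are the inequalities of Cauchy--Schwarz, Markov, and L\'evy.
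It covers every trade-off schedule of the stated order,
both for ordinary Gaussian process regression and for the input-noise variant analyzed by \citet{Kim2022}.
The whole proof is in Section~\ref{sec:proof}.
The rest of the paper fixes the setting and explains how the $\calO$-notation has to be read.

\section{Related Work}\label{sec:related}

Regret analyses of GP-UCB usually follow \citet{Srinivas2010}
and rest on the maximum information gain $\gamma_T$.
For a fixed objective, \citet{Abbasi2011} and \citet{Chowdhury2017}
use self-normalized martingale inequalities to obtain regret of order $\gamma_T\sqrt T$.
On $N$ points this is $N\sqrt T\log T$, which is weaker than the bound considered here.
\citet{Lattimore2017} prove a confidence bound of the right asymptotic width
for least squares by a peeling argument.
We know of no earlier proof of the theorem of \citet{Kim2022} other than their own argument.

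The ingredients of our proof have precedents.
What we add is their combination, in forms that take a few lines each to prove.
The variance decomposition \eqref{eqn:variance} is Proposition~1 of \citet{Vakili2021},
with repeated inputs grouped.
Deterministic error bounds like the one in Lemma~\ref{lem:posterior} are classical in kernel interpolation,
and \citet{Lahr2025} give a sharp version for noise of bounded energy.
\citet{Hoffman2014} bound a posterior variance by a visit count,
and summing over counts is standard for finite-armed bandits; see, e.g., \citet{Russo2014}.

Lemma~\ref{lem:noise} is a crude relative of the deviation inequalities
of \citet{Magureanu2014} and \citet{Kaufmann2021}.
We take from the latter the idea of multiplying one exponential statistic per point,
and we take the dyadic blocks from the proof of the law of the iterated logarithm.
Because we can afford a small power of the sample size in each factor,
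we do not need their mixture martingales.

\section{Combinatorial Bayesian Optimization}\label{sec:formulation}

Let $\calC$ be a set of $N\ge2$ configurations, and let $\bc^\star$ minimize $f:\calC\to\bbR$.
A random injective mapping $\phi:\calC\to\bbR^d$ is drawn once, independently of the noise.
We condition on $\phi$ and write $k(\bc,\bc')$ for the positive-semidefinite kernel $k(\phi(\bc),\phi(\bc'))$.
Its RKHS is $\calH_\calC$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Each evaluation carries independent $\calN(0,\sigma_n^2)$ noise.
As is customary \citep[Section~4.6]{Lattimore2020}, we draw the noise in advance:
the $j$th evaluation of $\bz\in\calC$ returns $f(\bz)+\sigma_n\xi_{\bz,j}$,
where the $\xi_{\bz,j}$ are independent standard normal variables.
Put $S_\bz(j)=\xi_{\bz,1}+\dots+\xi_{\bz,j}$.

The algorithm evaluates each point of an initial subset of $\calC$ once,
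and then makes one query per iteration.
Let $(\bc_s,y_s)_s$ be the data available at the start of iteration $t$,
and let $n_t(\bz)\le t$ be the number of these observations made at $\bz$.
The surrogate model has mean and variance
\begin{equation}
    \mu_t(\bc)=\bk^\top(\bK+\bV)^{-1}\by,
    \qquad
    \sigma_t^2(\bc)=k(\bc,\bc)-\bk^\top(\bK+\bV)^{-1}\bk,
\end{equation}
where $\bk=[k(\bc_s,\bc)]_s$, $\bK=[k(\bc_s,\bc_{s'})]_{s,s'}$, and $\bV=\mathrm{diag}(v_t(\bc_s))_s$.
Here $v_t$ is any positive function on $\calC$, possibly dependent on the data, such that
\begin{equation}
    \sigma_n^2\le v_t(\bz)\le\lambda:=\sigma_n^2+\kappa\varepsilon^2
\end{equation}
for a constant $\kappa\ge0$.
Ordinary Gaussian process regression is the case $\kappa=0$.
The analysis of \citet{Kim2022}, following \citet{McHutchon2011}, takes $v_t(\bz)$ to be
$\sigma_n^2$ plus $\varepsilon^2$ times the squared norm of the surrogate's gradient at $\phi(\bz)$.
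Then $\kappa$ is their bound $c$ on this squared norm, which they absorb into the $\calO$-notation.

The query point and the regrets are
\begin{equation}
    \bc_t^\dagger\in\argmin_{\bc\in\calC}\ \{\mu_t(\bc)-\beta_t\sigma_t(\bc)\},
    \qquad
    r_t=f(\bc_t^\dagger)-f(\bc^\star),
    \qquad
    R_T=\sum_{t=1}^Tr_t.
    \label{eqn:query}
\end{equation}
This is Algorithm~1 of \citet{Kim2022} with GP-UCB,
since minimizing over $\phi(\calC)$ and applying $\phi^{-1}$ is the same as minimizing over $\calC$.

\section{Regret Analysis}\label{sec:analysis}

We begin with the statement, which is Theorem~1 of \citet{Kim2022} with its constants made explicit.
Write $L_t=\log(\delta^{-1}Nt)$.

\begin{theorem}\label{thm:upper}
    Let $\delta,\varepsilon\in(0,1)$, and let $4\sqrt{\theta L_t}\le\beta_t\le A\sqrt{L_t}$
    for some constants $\theta\in(0,1]$ and $A$.
    Assume that $f\in\calH_\calC$, with norm $B$, and that $k$ takes values in $[0,\kmax]$.
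    With probability at least $1-\delta$, for all $T\ge1$,
    \begin{equation}
        R_T\le4A\sqrt{(\sigma_n^2+\kappa\varepsilon^2)NTL_T}+2B\sqrt{\kmax}\,(N+t_0),
        \label{eqn:main}
    \end{equation}
    where $t_0=\big(e^{B^2/8}(6N/\theta)^N\delta^{\theta-1}\big)^{1/\theta}$ does not depend on $T$.
    In particular,
    \begin{equation}
        R_T\in\calO\left(\sqrt{(\sigma_n^2+\varepsilon^2)NT\log(\delta^{-1}NT)}\right)
    \end{equation}
    as $T\to\infty$, with an implied constant that depends only on $A$ and $\kappa$.
\end{theorem}

Three points help to interpret the statement.
First, the algorithm need not know $B$.
The choice $\beta_t=4\sqrt{L_t}$ always works, and for it $t_0$ is also free of $\delta$.
Second, \citet{Kim2022} write only $\beta_t\in\calO(\sqrt{L_t})$, but some lower bound is implicit.
With $\beta_t=0$, two uncorrelated points of values $-1$ and $-2$, and small noise,
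a run started at the first point most likely never leaves it.
We allow any positive multiple of $\sqrt{L_t}$ as the lower bound.
Third, the remainder in \eqref{eqn:main} grows quickly with $N$.
Section~\ref{sec:discussion} shows that no proof can make it polynomial in $N$,
and that $t_0$ disappears if $f$ is drawn from the prior.

\subsection{On Theorem~\ref{thm:upper}}\label{sec:proof}

The noise enters the proof only through the statistic
\begin{equation}
    Q_t=\sum_{\bz:\,n_t(\bz)\ge1}\frac{S_\bz(n_t(\bz))^2}{n_t(\bz)}.
\end{equation}
Our first lemma is deterministic, so it holds however the queries were chosen.

\begin{lemma}\label{lem:posterior}
    For every $t$ and every $\bc\in\calC$,
    \begin{equation}
        n_t(\bc)\,\sigma_t^2(\bc)\le\lambda
        \qquad\text{and}\qquad
        \lvert\mu_t(\bc)-f(\bc)\rvert\le\sigma_t(\bc)\sqrt{B^2+Q_t}.
    \end{equation}
\end{lemma}

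\begin{proof}
    Let $\bw=(\bK+\bV)^{-1}\bk$, and let $g=k(\bc,\cdot)-\sum_sw_sk(\bc_s,\cdot)$
    be the posterior covariance with $\bc$.
    Then $g(\bc)=\sigma_t^2(\bc)$, and $\bk-\bK\bw=\bV\bw$ says that $w_s=g(\bc_s)/v_t(\bc_s)$.
    By the reproducing property,
    \begin{equation}
        h(\bc)=\langle g,h\rangle+\sum_sw_sh(\bc_s)\qquad\text{for all }h\in\calH_\calC.
    \end{equation}
    Take $h=g$ and $h=f$, recall that $\mu_t(\bc)=\sum_sw_sy_s$,
    and group the terms by the visited points $\bz$:
    \begin{align}
        \sigma_t^2(\bc)&=\|g\|^2+\sum_\bz\frac{n_t(\bz)}{v_t(\bz)}\,g(\bz)^2,
        \label{eqn:variance}\\
        \mu_t(\bc)-f(\bc)&=-\langle g,f\rangle+\sum_\bz\frac{\sigma_nS_\bz(n_t(\bz))}{v_t(\bz)}\,g(\bz).
        \label{eqn:error}
    \end{align}
    Keeping only the term $\bz=\bc$ in \eqref{eqn:variance} gives
    $\sigma_t^2(\bc)\ge n_t(\bc)\sigma_t^4(\bc)/\lambda$, and hence the first claim.
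    The Cauchy--Schwarz inequality, applied to \eqref{eqn:error} with \eqref{eqn:variance} as one factor, gives
    \begin{equation}
        (\mu_t(\bc)-f(\bc))^2\le\sigma_t^2(\bc)
        \left(B^2+\sum_\bz\frac{\sigma_n^2}{v_t(\bz)}\,\frac{S_\bz(n_t(\bz))^2}{n_t(\bz)}\right).
    \end{equation}
    The second claim follows because $v_t\ge\sigma_n^2$.
\end{proof}

The second lemma uses L\'evy's reflection inequality \citep[Proposition~2.3]{Ledoux1991}:
the partial sums $S(j)$ of independent symmetric random variables satisfy
$\bbP(\max_{j\le m}\lvert S(j)\rvert>u)\le2\,\bbP(\lvert S(m)\rvert>u)$ for all $u>0$.

\begin{lemma}\label{lem:noise}
    With probability at least $1-\delta$, for all $t\ge1$,
    \begin{equation}
        Q_t\le8\log\big(\delta^{-1}(6N/\theta)^Nt^\theta\big).
    \end{equation}
\end{lemma}

\begin{proof}
    Put $\alpha=\theta/N\le1$ and
    \begin{equation}
        W_\bz=\sup_{j\ge1}\ j^{-\alpha}\exp\left(\frac{S_\bz(j)^2}{8j}\right).
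    \end{equation}
    These variables are independent and at least $1$.
    Since $n_t(\bz)\le t$, we have $e^{Q_t/8}\le t^\theta\prod_{\bz\in\calC}W_\bz$ for every $t$.
    By Markov's inequality for this product, it suffices to show that $\bbE W_\bz\le6/\alpha$.

    On the block $2^i\le j<m:=2^{i+1}$, each term of the supremum is at most
    $2^{-i\alpha}\exp(\max_{j\le m}S_\bz(j)^2/(4m))$.
    By L\'evy's inequality, this exponential has mean at most
    $2\,\bbE e^{Z^2/4}=2\sqrt2$, where $Z\sim\calN(0,1)$.
    Summing over $i\ge0$ and using $1-2^{-\alpha}\ge\alpha/2$, we obtain
    \begin{equation*}
        \bbE W_\bz\le\frac{2\sqrt2}{1-2^{-\alpha}}\le\frac6\alpha.\qedhere
    \end{equation*}
\end{proof}

With the two lemmas in hand, the theorem follows by counting visits.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    Work on the event of Lemma~\ref{lem:noise}.
    For $t\ge t_0$, the definition of $t_0$ gives
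    $B^2+Q_t\le8\theta\log(t_0t/\delta)\le16\theta L_t\le\beta_t^2$,
    so $\lvert\mu_t-f\rvert\le\beta_t\sigma_t$ on $\calC$ by Lemma~\ref{lem:posterior}.
    Together with \eqref{eqn:query}, this yields
    \begin{equation}
        f(\bc^\star)\ge\mu_t(\bc^\star)-\beta_t\sigma_t(\bc^\star)
        \ge\mu_t(\bc_t^\dagger)-\beta_t\sigma_t(\bc_t^\dagger)
        \ge f(\bc_t^\dagger)-2\beta_t\sigma_t(\bc_t^\dagger).
        \label{eqn:optimism}
    \end{equation}

    Let $G$ be the set of iterations $t_0\le t\le T$ with $n_t(\bc_t^\dagger)\ge1$,
    and let $T_\bz$ of them query $\bz$.
    For $t\in G$, \eqref{eqn:optimism} and Lemma~\ref{lem:posterior} give
    $r_t\le2A\sqrt{\lambda L_T/n_t(\bc_t^\dagger)}$.
    The counts $n_t(\bz)$ at the queries of a given point $\bz$ are distinct, so
    \begin{equation}
        \sum_{t\in G}r_t
        \le2A\sqrt{\lambda L_T}\sum_{\bz\in\calC}\sum_{j=1}^{T_\bz}\frac1{\sqrt j}
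        \le4A\sqrt{\lambda L_T}\sum_{\bz\in\calC}\sqrt{T_\bz}
        \le4A\sqrt{\lambda NTL_T}.
        \label{eqn:count}
    \end{equation}
    At most $N+t_0$ of the first $T$ iterations lie outside $G$.
    Each has regret at most $2B\sqrt{\kmax}$, because
    $\lvert f(\bc)\rvert=\lvert\langle f,k(\bc,\cdot)\rangle\rvert\le B\sqrt{\kmax}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

This section concerns the scope of Theorem~\ref{thm:upper}. The proof above does not depend on it.

\paragraph{Random mapping.}
We used no geometric property of $\phi$.
Once $f\in\calH_\calC$ is assumed, the mapping affects the bound only through $B$, $\kmax$,
and any inflation of $v_t$ that the user chooses.
For ordinary Gaussian process regression, the term $\varepsilon^2$ can be deleted.

\paragraph{Objectives drawn from the prior.}
The confidence bound cited by \citet{Kim2022} belongs to the setting
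where $f\sim\mathcal{GP}(0,k)$ and $v_t=\sigma_n^2$.
There our argument is shorter still, and it is uniform in $N$.
Take $\beta_t=2\sqrt{L_t}$.
As in \citet[Lemma~5.1]{Srinivas2010}, $f(\bc)$ is $\calN(\mu_t(\bc),\sigma_t^2(\bc))$ given the data,
so $\lvert\mu_t(\bc)-f(\bc)\rvert>\beta_t\sigma_t(\bc)$ has probability at most
$e^{-\beta_t^2/2}=\delta^2/(Nt)^2$.
These probabilities sum over $\bc$ and $t$ to less than $\delta$.
Outside these events, \eqref{eqn:optimism} and \eqref{eqn:count} hold with $t_0=1$,
and each first visit costs at most $2\beta_T\sqrt{\kmax}$ by \eqref{eqn:optimism}.
Thus, with probability at least $1-\delta$, for all $T$,
\begin{equation}
    R_T\le8\sigma_n\sqrt{NTL_T}+4\min\{N,T\}\sqrt{\kmax L_T}
    \le\big(8\sigma_n+4\sqrt{\kmax}\big)\sqrt{NTL_T}.
\end{equation}

\paragraph{Regret bound.}
For a fixed objective, one might hope to read the $\calO$-notation as uniform in $N$ and $T$ as well.
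That reading is false, as we prove in Appendix~\ref{sec:example}.

\begin{proposition}\label{prop:example}
    Fix any $A>0$, and let $\beta_t=A\sqrt{L_t}$ and $v_t=\sigma_n^2$.
    For infinitely many $N$, there are an instance with
    $k(\cdot,\cdot)\in[0,1]$, $\|f\|\le10$, $N^{-1}\le\sigma_n\le1$, and $e^{-\sqrt N}\le\delta\le1/2$,
    and a horizon $T=\exp(\Theta(N^{1/4}))$,
    such that $R_T\ge T^{2/3}$ with probability at least $0.9$.
\end{proposition}

Hence no bound of the form $P\sqrt{TL_T}$, with $P$ polynomial in $N$, $1/\sigma_n$, and $\log(1/\delta)$,
holds for all $T$.
The theorem has to be read as a statement about $T\to\infty$,
and the remainder in \eqref{eqn:main} cannot be replaced by such a polynomial.
We do not claim that our value of $t_0$ is optimal.

\section{Conclusion}\label{sec:conclusion}

We have proved the regret bound of \citet{Kim2022} from the reproducing property,
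a moment bound for a random walk, and a count of visits.
The proof needs no embedding theorem, no information theory, and no imported confidence bound,
and it applies to a fixed objective in the RKHS, as the original statement requires.

\appendix

\section{On Proposition~\ref{prop:example}}\label{sec:example}

The example uses a known effect: resampling a point only after a favorable observation biases its estimate,
and such biases add up over many coordinates \citep[exercises to Chapter~20]{Lattimore2020}.
\citet{Hamidi2020} use adaptive bias to defeat Thompson sampling,
and \citet{Lattimore2023} and \citet{Hu2026} give lower bounds for confidence widths under adaptive designs.
\citet{BenYahmed2026} show that LinUCB with a sufficiently small radius can have linear regret.
The pair of nearly parallel features below follows an example of \citet{Lattimore2017}.

\begin{proof}
\emph{Instance.}
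Let $m$ be an integer that is sufficiently large in terms of $A$, and set
\begin{equation*}
    \ell=m^4,\quad N=\ell+2,\quad\delta=Ne^{-m^2},\quad T=\lfloor e^{m/A}\rfloor,\quad
    \eta=T^{-1/4},\quad\beta=Am,\quad a=\frac{\beta+1}{\sqrt2}.
\end{equation*}
Then $\beta\le\beta_t\le\beta+1$ for $t\le T$.
Label the points $0,1,\dots,\ell,\star$.
Take orthonormal vectors $e_0,\dots,e_\ell,e_\star$, put $u=\ell^{-1/2}\sum_{i=1}^\ell e_i$,
and let $k$ be the inner product of the features
\begin{equation*}
    \psi(0)=ae_0,\qquad\psi(i)=e_i\quad(1\le i\le\ell),\qquad\psi(\star)=(a-8\eta)e_0+\eta(u+e_\star).
\end{equation*}
Its values lie in $[0,a^2]$.
Let $-f=\langle e_0+9e_\star,\psi(\cdot)\rangle$.
Then $\|f\|\le10$, and $-f$ equals $a$ at $0$, zero at $1,\dots,\ell$, and $a+\eta$ at $\star$.
Take $\sigma_n=1$ for now, and take the initial set $\{0\}$.
We reverse the signs of $f$ and of the observations,
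so that the algorithm maximizes the score $U=\mu_t+\beta_t\sigma_t$.

\emph{Events.}
Let $M_t$ be the sum of those terms $\xi_{i,1}/2$ and $\xi_{i,2}/3$, $1\le i\le\ell$,
that have been revealed before iteration $t$.
It is a martingale with $\bbE M_t^2\le13\ell/36$.
With $q=\bbP(Z\ge6)/2$, consider the following events:
\begin{enumerate}
    \item[(i)] $\lvert S_\bz(j)\rvert\le\beta\sqrt j/10$ for all $\bz$ and all $j\le T$;
    \item[(ii)] at least $q\ell$ of the points $1\le i\le\ell$ have $\xi_{i,1}\ge6$;
    \item[(iii)] $M_t\le3\sqrt\ell$ for all $t\le T$.
\end{enumerate}
Event (i) fails with probability at most $NTe^{-\beta^2/200}=o(1)$,
and (ii) fails with probability $o(1)$ by the law of large numbers.
Event (iii) fails with probability at most $\bbE M_T^2/(9\ell)<0.05$ by Doob's maximal inequality.
So all three hold with probability at least $0.9$.
Assume that they do, and suppose that $\star$ is first queried at iteration $t\le T$.

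\emph{Scores up to iteration $t$.}
The surrogate is a linear model in $\psi$ with independent standard normal coefficients.
Until $\star$ is observed, they remain independent under the posterior.
After $j\ge1$ observations, point $0$ has variance $1/p$, where $p=j+a^{-2}$, and mean $a+(S_0(j)-1/a)/p$.
By (i), this mean is within $(\beta/10+1)/\sqrt p$ of $a$.
Hence the mean is at least $a/2$, and
\begin{equation*}
    a\le U(0)\le a+2\beta/\sqrt p.
\end{equation*}
At an iteration $s\le t$, a point $1\le i\le\ell$ with zero, one, or two observations has score
\begin{equation*}
    \beta_s,\qquad\frac{\xi_{i,1}}2+\frac{\beta_s}{\sqrt2},\qquad\text{or}\qquad
    \frac{\xi_{i,1}+\xi_{i,2}}3+\frac{\beta_s}{\sqrt3},
\end{equation*}
respectively.
The third is below $a$ by (i), and the second is below $a$ if $\xi_{i,1}<0$.
So $i$ is observed at most twice, and twice only if $\xi_{i,1}\ge0$.
Let $D\ge0$ be the sum of $\xi_{i,1}/6$ over the points $1\le i\le\ell$ observed twice before iteration $t$.
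Then $\sum_{i=1}^\ell\mu_t(i)=M_t-D$, and by (iii),
\begin{equation*}
    \mu_t(\star)-\mu_t(0)=-\frac{8\eta}a\,\mu_t(0)+\eta\,\frac{M_t-D}{\sqrt\ell}
    \le-\eta\left(1+\frac D{\sqrt\ell}\right).
\end{equation*}
Also $\sigma_t^2(\star)\le1/p+2\eta^2$.
Since $\star$ is selected at iteration $t$,
\begin{equation}
    0\le U(\star)-U(0)\le\eta\left[-1-\frac D{\sqrt\ell}+(\beta+1)\min\{\sqrt2,\eta\sqrt p\}\right].
    \label{eqn:bracket}
\end{equation}

\emph{Contradiction.}
If $p\le4\beta^2$, the bracket is negative, because $\beta^2\eta\to0$.
If $p>4\beta^2$, then $U(0)\le a+1$, so \eqref{eqn:bracket} gives $U(\star)\le a+2$,
and every score is at most $a+2$.
Both $\beta$ and $3+\beta/\sqrt2$ exceed $a+2$, so every point counted in (ii) has been observed twice.
Thus $D/\sqrt\ell\ge qm^2>\sqrt2(\beta+1)$, and the bracket is again negative.

Therefore $\star$ is not queried up to time $T$, and $R_T\ge\eta T=T^{3/4}$.
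Finally, divide the features, the objective, and the noise by $a$.
The queries and $\|f\|$ are unchanged, the kernel takes values in $[0,1]$, and $\sigma_n=1/a$.
The regret is at least $T^{3/4}/a\ge T^{2/3}$.
\end{proof}

\end{document}
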